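# When Does Projecting Out Flow Variables Produce Few Constraints? – with Applications to Workforce Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting the flow variables out of a system of transportation constraints gives few inequalities for some bipartite graphs and exponentially many for others. We show that one combinatorial parameter explains the difference. Let $\kappa$ be the largest number of disjoint node sets that can be switched independently into or out of a facet-defining inequality of an induced subgraph. For every connected bipartite graph with $n\ge 3$ nodes, the projection has at least $2^{\kappa}$ and at most $n^{72\kappa^6}$ facets. Hence bounded $\kappa$ gives a polynomial-size formulation without flow variables, and a quasi-polynomial one exists exactly when $\kappa$ is polylogarithmic. We also classify the fixed sets of allowed day-to-day start time changes for which tour scheduling constraints have a polynomial-size projection.

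## 1 Introduction

Let $I$ be a set of supply nodes and $J$ a set of demand nodes, and let $R(i)\subseteq J$ be the demand nodes that $i\in I$ can serve. Many linear programs link supplies $x$ to demands $y$ by the transportation constraints

$$\sum_{j\in R(i)}v_{ij}=x_i\quad (i\in I),\qquad \sum_{i:\,j\in R(i)}v_{ij}=y_j\quad (j\in J),\qquad v\ge 0. \tag{1}$$

If $v$ appears nowhere else in the model, it can be projected out. Çezik and Günlük [7] study this projection in three special cases.

- If the sets $R(i)$ are intervals, a quadratic number of inequalities is enough.
- If, in addition, no interval lies in the interior of another, a linear number is enough. This is the formulation of Bechtold and Jacobs [5]; see Addou and Soumis [2] for a further treatment of nested intervals.
- If the second case is extended by one supply node and one demand node that are adjacent to the whole opposite side, their description becomes exponential.

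These cases leave open what makes a projection large in general. We answer this for arbitrary sets $R(i)$, up to a polynomial loss in the exponent. The blow-up in the third case comes from many choices that can be made independently of each other. We prove that every very large projection contains such choices, once suitable supplies and demands are set to zero.

The rest of this section states the result and relates it to earlier work. Section 2 gives the proof, some consequences, and examples that limit possible improvements. Section 3 treats start time rules in tour scheduling.

### 1.1 Preliminaries

Let $G$ be the bipartite graph on $V=I\cup J$ with an edge directed from $i$ to each $j\in R(i)$, and let $n=|V|$. The words *adjacent*, *connected* and *component* ignore directions, and connected sets are nonempty. For $S\subseteq V$, let $N(S)$ be the set of nodes outside $S$ that are adjacent to $S$, and let $N[S]=S\cup N(S)$. For $A\subseteq I$, let $R(A)=\bigcup_{i\in A}R(i)$.

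A node set is *closed* if no edge leaves it, and *open* if no edge enters it. A *bond* of a connected graph $G$ is a closed set $X$ such that both $X$ and $V\setminus X$ are connected. Whenever $X$ is a bond, $Y$ denotes its complement. Reversing all edges interchanges supply with demand, closed with open, and $X$ with $Y$. This is what we mean by *symmetry*.

Let $Proj(G)$ be the cone of all $[x,y]$ for which (1) has a solution, and let $\varphi(G)$ be its number of facets. Thus $\varphi(G)$ is the least number of inequalities in a formulation that uses only $x$ and $y$. Write

$$g(S)=\sum_{j\in S\cap J}y_j-\sum_{i\in S\cap I}x_i .$$

By Gale's theorem [10] (see also [7, Proposition 1]), $Proj(G)$ is described by $g(V)=0$ and the inequalities $g(X)\ge0$ for closed $X$. These include the nonnegativity constraints. The following criterion is well known; compare Balas and Pulleyblank [3] and Wallace and Wets [13].

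**Proposition 1** *If $G$ is connected and $n\ge2$, the inequalities $g(X)\ge 0$ for the bonds $X$ define all facets of $Proj(G)$, each exactly once.*

**Proof.** The cone is generated by the incidence vectors of the edges and has dimension $n-1$. The face $g(X)=0$ is generated by the edges that lie inside $X$ or inside $V\setminus X$. Its dimension is $n$ minus the total number of components of these two sets. It is therefore a facet exactly when $X$ is a bond. Distinct bonds cut distinct sets of edges. ∎

If $G$ is disconnected, $\varphi(G)$ is the sum over its components. If $H$ is an induced subgraph of $G$, then $Proj(H)$ is the face of $Proj(G)$ on which the remaining variables vanish. Consequently,

$$\varphi(H)\le\varphi(G). \tag{2}$$

### 1.2 Switches and Bundles

**Definition (switches).** *A bond $X$ has $k$ switches if there are disjoint nonempty node sets $Z_1,\dots,Z_k$ such that the symmetric difference $X\,\triangle\bigcup_{a\in A}Z_a$ is a bond for every $A\subseteq\{1,\dots,k\}$. Let $\kappa=\kappa(G)$ be the largest $k$ such that some connected induced subgraph of $G$ has a bond with $k$ switches.*

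Put $\ell_a=g(Z_a\cap X)-g(Z_a\setminus X)$. The $2^k$ inequalities in this definition together say that

$$\sum_{a=1}^k\max\{0,\ell_a\}\le g(X).$$

So switches describe a sum of positive parts of linear forms in disjoint sets of variables, hidden among the facets. The simplest source of switches is the following.

**Definition (bundles).** *A bundle of order $k$ consists of disjoint connected sets $X_0,Y_0,Z_1,\dots,Z_k$ such that:*

*(i) the sets $Z_a$ are pairwise non-adjacent, and each is adjacent to both $X_0$ and $Y_0$;*

*(ii) in the subgraph induced by the union of all these sets, $X_0$ is closed and $Y_0$ is open.*

*Let $\mu=\mu(G)$ be the largest order of a bundle in $G$, or $1$ if there is none.*

In a bundle, the sets $Z_a$ are switches of the bond $X_0$ of the induced subgraph. The third case of [7] contains bundles: $X_0$ is the added demand node, $Y_0$ is the added supply node, and the $Z_a$ are the edges of an induced matching. A connected graph with $n\ge3$ contains an induced path on three nodes, which has two bonds. Hence $1\le\mu\le\kappa$ for such graphs.

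**Theorem 2** *Every connected bipartite graph $G$ with $n\ge3$ nodes satisfies*

$$2^{\kappa}\;\le\;\varphi(G)\;\le\;n^{72\kappa\mu^5}\;\le\;n^{72\kappa^6}.$$

The lower bound follows from (2), and the content of the theorem is the upper bound. We will see that it is false if switches are sought only in $G$ itself, and that no bound of the form $n^{f(\mu)}$ holds.

### 1.3 Relationship to Minimal Separators

To our knowledge, no structural characterization of the size of $\varphi(G)$ was known for general bipartite graphs. The closest results concern other objects. Balas and Yu [4] bound the number of maximal stable sets in terms of the largest induced matching.

For minimal vertex separators, Abrishami et al. [1] introduced *creatures*, of which our bundles are a directed analogue. Gartland and Lokshtanov [11] showed, using their *twisted ladder*, that excluding creatures does not bound the number of minimal separators by a polynomial. Gajarský et al. [9] obtained a polynomial bound when skinny ladders are excluded as well; its degree is exponential in the size of the excluded structures. Gartland and Lokshtanov [12] obtained a quasi-polynomial bound when creatures and a second family, called *critters*, are excluded.

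Those theorems do not bound $\varphi(G)$, because the two sides of a bond are adjacent. For example, $k$ four-cycles with a common edge have $O(k)$ minimal separators and at least $2^k$ bonds. We do borrow two ideas from [1, 11]: a minimal dominating set exhibits an obstruction through its private neighbors, and excluding that obstruction limits the possible intersections with a neighborhood. Our branches come from the layering partition used by Chepoi and Dragan [8].

## 2 Counting the Facets

Throughout Sections 2.1–2.4, $G$ is connected and $n\ge3$. We show that a bond can be recovered from a short code. The parameter $\mu$ bounds the length of each entry of the code, and $\kappa$ bounds the number of entries.

We repeatedly use the fact that a collection of $m$ objects has at most $(m+1)^r$ subcollections of size at most $r$.

### 2.1 Nested Bonds

**Lemma 3** *If $B$ is closed and connected and $K$ is a component of $G-B$, then $V\setminus K$ is a bond.*

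**Proof.** All edges between $K$ and its complement have an end in $B$, so they enter $B$. Every other component of $G-B$ is adjacent to $B$, so $V\setminus K$ is connected. ∎

**Lemma 4** *If $X'\subseteq X$ are bonds, then $X\setminus X'$ has at most $\mu$ components.*

**Proof.** Each component is adjacent to $X'$ because $X$ is connected, and to $Y$ because $V\setminus X'$ is connected. The components therefore form a bundle with $X_0=X'$ and $Y_0=Y$. ∎

We next approximate all bonds that contain a given set.

**Lemma 5** *Let $B$ be closed and connected. There is a list $\mathcal L(B)$ of at most $n^{\mu+1}$ node sets with the following property. For every bond $X\supseteq B$, some $Y^+\in\mathcal L(B)$ contains $Y$, and $Y^+\setminus Y$ is disjoint from $N[B]$ and has at most $\mu$ components.*

**Proof.** The set $N(B)$ consists of supply nodes. Let $A_0=X\cap N(B)$ and $B'=B\cup A_0\cup R(A_0)$. Then $B'$ is closed, connected and contained in $X$. Let $Y^+$ be the component of $G-B'$ that contains $Y$.

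By Lemma 3, $V\setminus Y^+$ is a bond, and it is contained in $X$. By Lemma 4, $Y^+\setminus Y$ has at most $\mu$ components. This set avoids $N[B]$, since $X\cap N[B]\subseteq B'$.

It remains to count the possible sets $Y^+$. As $Y^+$ is open, $N(Y^+)$ consists of demand nodes, so $N(Y^+)\subseteq B\cup R(A_0)$. Choose a minimal $A\subseteq A_0$ with $N(Y^+)\subseteq B\cup R(A)$. By minimality, each $a\in A$ has a neighbor $j_a\in N(Y^+)$ outside $B\cup R(A\setminus\{a\})$. The sets $\{a,j_a\}$ form a bundle with $X_0=B$ and $Y_0=Y^+$. Hence $|A|\le\mu$.

Finally, $Y^+$ is a component of $G-(B\cup R(A))$. It is specified by one of its nodes and by $A$, which gives at most $n^{\mu+1}$ possibilities. ∎

By symmetry, the lemma also holds for an open connected set $B\subseteq Y$, with a superset $X^+$ of $X$ in place of $Y^+$.

### 2.2 Branches

Fix a root $\rho$. Let $L_d$ be the set of nodes at distance $d$ from $\rho$, and let $L_{\le d}=L_0\cup\dots\cup L_d$. The layers consist alternately of supply nodes and demand nodes.

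A *branch of depth $d$* is a component $P$ of $G-L_{\le d-1}$. In particular, $V$ is the branch of depth $0$. The *base* of $P$ is $P\cap L_d$, and the *children* of $P$ are the components of $P\setminus L_d$.

The bases are nonempty and partition $V$, so there are at most $n$ branches. Two branches are either nested, or disjoint and non-adjacent. For $d\ge1$, the set $V\setminus P$ is connected, $N(V\setminus P)$ is the base of $P$, and $N(P)\subseteq L_{d-1}$. If the base consists of supply nodes, then $P$ is open and its children are closed.

**Lemma 6** *For every branch $P$ of depth $d\ge1$, there is a set $F$ of at most $\mu$ nodes such that every node of $N(P)$ has a neighbor in $F$.*

**Proof.** If $d=1$, take one neighbor of $\rho$. If $d=2$, take $\rho$.

For $d\ge3$, assume by symmetry that $L_d$ consists of supply nodes, and choose a minimal $F\subseteq L_{d-2}$ with the required property. Each $h\in F$ has a neighbor $s_h\in N(P)$ that is adjacent to no other member of $F$. The sets $\{h,s_h\}$ form a bundle with $X_0=L_{\le d-3}$ and $Y_0=P$. ∎

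The next lemma is the main step. Although a branch may have many children, a small amount of information determines a bond in all but a few of them.

**Lemma 7** *For every branch $P$ there is a list of at most $n^{13\mu^2}$ pairs $(W,\mathcal E)$, where $\mathcal E$ is a set of at most $2\mu^2$ children of $P$, such that every bond $X$ satisfies*

$$(X\cap N[P])\setminus\bigcup\mathcal E=W \tag{3}$$

*for some pair on the list.*

**Proof.** If $P=V$, the side of the bond that avoids $\rho$ lies in a single child, so $2n$ pairs are enough. Now let $P$ have positive depth, and assume by symmetry that its base consists of supply nodes. Put $B=V\setminus P$ and $S=N(P)$. Then $B$ is closed and connected, and $S$ consists of demand nodes.

If $X\subseteq P$, then $S\subseteq Y$. Since $Y$ is open, it contains the base, so $X$ lies in a single child. These bonds need at most $n$ pairs. From now on, assume that $X$ meets $B$.

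*Step 1: the set $X\cap S$.* Let $F$ be given by Lemma 6; we may take it to consist of supply nodes. For $h\in F\cap X$ we have $R(h)\subseteq X$. For $h\in F\cap Y$, apply the symmetric form of Lemma 5 to the open set $\{h\}$. It shows that $X\cap R(h)$ has at most $n^{\mu+1}$ possible values. Thus $X\cap S$ has at most $(n^{\mu+1}+1)^\mu\le n^{\mu(\mu+2)}$ possible values.

*Step 2: removing a few components.* Let $U=N[Y\cap S]$. This set is determined by Step 1, is open, and is contained in $Y$. Each of its components meets $F$, so it has at most $\mu$ components. Let $X^*$ be the component of $G-U$ that contains $X$. Given $U$, there are at most $n$ choices for $X^*$.

The components of $X^*\setminus X$ are the components of $Y\setminus U$ that are adjacent to $X$. We claim that there are at most $2\mu$ of them. This is clear if $U=\emptyset$. Otherwise, since $Y$ is connected, we can add at most $\mu-1$ components of $Y\setminus U$ to $U$ to obtain a connected set $U'$. The remaining components of $Y\setminus U$ that are adjacent to $X$ form a bundle with $X_0=X$ and $Y_0=U'$. Indeed, within $Y$ they are adjacent only to $U$, and $U$ is open. This proves the claim.

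Each component of $X^*\setminus X$ avoids $S$, so it lies inside $P$ or outside $N[P]$. Hence there are components $K_1,\dots,K_r$ of $Y\cap P$, with $r\le2\mu$, such that

$$X\cap N[P]=(X^*\cap N[P])\setminus(K_1\cup\dots\cup K_r). \tag{4}$$

*Step 3: approximating these components.* Each $K_a$ is a component of the open set $Y\cap P$, so it is open. Its complement is connected. To see this, note that $B\cup X$ is connected, and that every other component of $Y\cap P$ is adjacent to $B$ because $Y$ is connected. Therefore $V\setminus K_a$ is a bond that contains $B$.

Lemma 5 gives a set $K_a^+\in\mathcal L(B)$ containing $K_a$ such that $K_a^+\setminus K_a$ has at most $\mu$ components. These avoid $B$ and the base of $P$, so each lies in a child of $P$. Let $\mathcal E$ consist of the children that arise in this way for $a=1,\dots,r$. Then $|\mathcal E|\le2\mu^2$, and (4) shows that (3) holds with

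$$W=(X^*\cap N[P])\setminus\Big(K_1^+\cup\dots\cup K_r^+\cup\bigcup\mathcal E\Big).$$

Counting the choices of $X\cap S$, of $X^*$, of the sets $K_a^+$ and of $\mathcal E$ gives at most

$$n^{\mu(\mu+2)}\cdot n\cdot n^{2\mu(\mu+2)}\cdot n^{2\mu^2}\le n^{12\mu^2}$$

pairs. Adding the $n$ earlier pairs completes the proof. ∎

### 2.3 States

We regard a bond as a coloring in which $X$ is black and $Y$ is white. A *piece* of a node set $M$ is a component of $M\cap X$ or of $M\cap Y$. The *state* of the bond at a branch $P$ consists of:

(a) the colors of the nodes of $N(P)$;

(b) the partition of $N(P)$ induced by the pieces of $N[P]$;

(c) for each color, whether some piece of $N[P]$ of that color avoids $N(P)$.

A piece as in (c) has all its neighbors in $N[P]$, so it is an entire color class. All bonds have the same state at $V$.

**Lemma 8** *At most $n^{19\mu^3}$ different states occur at any branch.*

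**Proof.** Let $P$ have depth $d\ge1$, and assume by symmetry that its base consists of supply nodes. Fix a pair $(W,\mathcal E)$ from Lemma 7 and consider the bonds that satisfy (3). They all color $M=N[P]\setminus\bigcup\mathcal E$ in the same way, so they agree on (a).

Call a piece of $M$ *long* if it meets $N(P)$ and is adjacent to a member of $\mathcal E$. If $d=1$, there is at most one long piece. If $d\ge2$, the long pieces of one color that are adjacent to a given $C\in\mathcal E$ form a bundle with $X_0=C$ and $Y_0=L_{\le d-2}$. In both cases there are at most $2\mu|\mathcal E|\le4\mu^3$ long pieces.

A piece of $M$ that meets $N(P)$ and is not long is already a piece of $N[P]$. So (b) is determined by specifying which long pieces lie in a common piece of $N[P]$. This can be done in at most $n^{4\mu^3}$ ways. There are at most $4\le n^2$ possibilities for (c), and $13\mu^2+4\mu^3+2\le19\mu^3$. ∎

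**Lemma 9** *If the bonds $X$ and $X'$ have the same state at $P$, then $X''=(X\setminus P)\cup(X'\cap P)$ is a bond. It has the same state as $X'$ at every branch contained in $P$, and the same state as $X$ at every branch disjoint from $P$.*

**Proof.** The coloring $X''$ agrees with $X$ on $V\setminus P$ and with $X'$ on $N[P]$. Every edge lies inside one of these two sets, so $X''$ is closed. The statements about states also follow, since disjoint branches are non-adjacent.

It remains to show that each color class is connected. Fix a color. If (c) holds for it, its class lies inside $P$ under both $X$ and $X'$. Its class under $X''$ then equals its class under $X'$.

Otherwise the color occurs outside $P$ under $X$, and under $X''$ every node of this color in $P$ is joined to $N(P)$ by a path of this color. Any two nodes of this color outside $P$ are joined by a monochromatic path under $X$. By (b), each passage of that path through $P$ can be replaced by a path in $N[P]$ that is monochromatic under $X'$. ∎

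### 2.4 Encoding a Bond

Fix a bond $X$. We mark some branches, examining them in order of decreasing depth. When $P$ is examined, let $\mathcal M(P)$ be the set of marked branches properly contained in $P$. The *core* of $P$ is $P\setminus\bigcup\mathcal M(P)$.

**Marking rule.** *Mark $P$ if there is a bond $X_P\ne X$ that agrees with $X$ outside the core of $P$, and has the same state as $X$ at $P$ and at every member of $\mathcal M(P)$.*

**Lemma 10** *At most $\kappa$ branches are marked.*

**Proof.** For a marked branch $P$, let $Z_P=X\triangle X_P$. These sets are nonempty, and they are disjoint because the cores of marked branches are disjoint. We show that they are switches of $X$.

Let $\mathcal A$ be a set of marked branches. Start with the coloring $X$ and visit all marked branches in order of increasing depth. At $P$, recolor all of $P$ according to $X_P$ if $P\in\mathcal A$, and according to $X$ otherwise.

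We claim that the current coloring is always a bond, and that it has the same state as $X$ at every marked branch not yet visited. This holds initially. When $P$ is visited, each other unvisited marked branch belongs to $\mathcal M(P)$ or is disjoint from $P$. So Lemma 9 and the marking rule preserve the claim.

A node in the core of a marked branch $P$ is recolored for the last time when $P$ is visited. Nodes in no marked branch are never recolored. The final bond is therefore $X\triangle\bigcup_{P\in\mathcal A}Z_P$. ∎

For each marked branch $P$, choose a pair $(W,\mathcal E)$ from Lemma 7 that satisfies (3). The *record* of $P$ consists of $P$, this pair, and the states of $X$ at $P$ and at the members of $\mathcal E$. The *code* of $X$ is the set of records of its marked branches.

**Lemma 11** *Two bonds with the same code are equal.*

**Proof.** Let $X$ and $X'$ have the same code, and hence the same marked branches. Call a branch *relevant* if it is marked, belongs to a recorded set $\mathcal E$, or equals $V$. The two bonds have the same state at every relevant branch. We show by induction on $|P|$ that they agree on every relevant branch $P$.

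If $P$ is marked, they agree on $P\setminus\bigcup\mathcal E$ by (3), and on the members of $\mathcal E$ by induction.

If $P$ is not marked, consider the bond $X''=(X\setminus P)\cup(X'\cap P)$ given by Lemma 9. By induction, $X''$ agrees with $X$ on the members of $\mathcal M(P)$, and so everywhere outside the core of $P$. At $P$ and at the members of $\mathcal M(P)$ it has the states of $X'$, which are those of $X$. Since $P$ was not marked for $X$, we must have $X''=X$.

Taking $P=V$ finishes the proof. ∎

**Proof of Theorem 2.** By Lemmas 7 and 8, the number of possible records is at most

$$n\cdot n^{13\mu^2}\cdot\big(n^{19\mu^3}\big)^{2\mu^2+1}\le n^{71\mu^5}.$$

By Lemmas 10 and 11, there are at most $(n^{71\mu^5}+1)^\kappa\le n^{72\kappa\mu^5}$ bonds. Now apply Proposition 1. ∎

### 2.5 Consequences and Limits

**Corollary 12** *Consider any class of connected bipartite graphs.*

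*(i) If $\kappa$ is bounded on the class, the projection has polynomially many facets, and they can be listed in polynomial time.*

*(ii) $\varphi=2^{(\log n)^{O(1)}}$ on the class if and only if $\kappa=(\log n)^{O(1)}$.*

*(iii) $\varphi=2^{n^{o(1)}}$ on the class if and only if $\kappa=n^{o(1)}$.*

**Proof.** Only the listing needs an argument. We use a standard search, like that of Berry, Bordat and Cogis [6] for separators. Fix a node $t$. For a closed connected set $B$ avoiding $t$, let $c(B)$ be the complement of the component of $G-B$ that contains $t$. This is a bond by Lemma 3, and it is contained in every bond that contains $B$ and avoids $t$.

Start with the bonds $c(\{j\})$ for demand nodes $j\ne t$. From each bond $X$ found, generate $c(X\cup\{a\}\cup R(a))$ for every $a\in N(X)$ for which it is defined. Every bond $X^*$ avoiding $t$ contains a starting bond. If $X\subsetneq X^*$, a node $a\in N(X)\cap X^*$ yields a larger bond inside $X^*$. So $X^*$ is found. Repeating this for all $t$ takes time polynomial in $n$ and $\varphi(G)$. ∎

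Without long induced paths, bundles are the only obstruction, and there is a gap between polynomial and exponential growth.

**Corollary 13** *Consider a class of bipartite graphs that is closed under taking induced subgraphs and has no induced path on $t$ nodes. If $\mu$ is bounded on the class, then $\varphi$ is polynomial. Otherwise, for every $k$, the class contains a graph with at most $3kt$ nodes and at least $2^k$ facets.*

**Proof.** In a connected member, all branches have depth less than $t$. Applying Lemma 7 recursively gives $\varphi\le n^{13\mu^2(2\mu^2)^t}$.

For the second statement, take a bundle of order $k$. Choose a neighbor of each $Z_a$ in $X_0$, and shrink $X_0$ to a union of $k$ shortest paths within $X_0$ that join these neighbors to one node. Shrink $Y_0$ in the same way. Then shrink each $Z_a$ to a shortest path within $Z_a$ between a neighbor of the new $X_0$ and a neighbor of the new $Y_0$. The result is a bundle with at most $3kt$ nodes. ∎

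We next give three examples that limit possible improvements.

**Example 1 (the exponent must be at least linear).** Join a demand node to a supply node by $k\ge2$ internally disjoint paths, each with $2\ell\ge2$ interior nodes. (Such graphs play a similar role for separators in [9].) Each path can be cut in $\ell+1$ admissible places, so $\varphi\ge(\ell+1)^k$.

In any graph, switches are pairwise non-adjacent, since otherwise some combination of them would not be closed. Each switch therefore has an edge to a node outside all switches, and these edges can be cut simultaneously. Here no bond of an induced subgraph cuts more than $k$ edges, and the graph is a bundle of order $k$. Thus $\kappa=k$ and $\varphi\ge(n/2\kappa)^\kappa$.

**Example 2 (induced subgraphs are needed).** Take $m\ge3$ demand nodes and one supply node adjacent to each pair of them. Every nonempty proper subset of the demand nodes, together with the pairs inside it, is a bond. This gives $2^m-2$ bonds. The only other bonds omit a single supply node.

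However, no bond of this graph has three switches. If a switch contained no demand node, all eight bonds would be of the second kind, which is impossible. So pick demand nodes $j_1,j_2,j_3$ in the three switches, and set the third switch so that $j_3$ is white. The supply node $\{j_1,j_2\}$ is then black in exactly one of the four remaining bonds. But every node is black in none, two or all four of them.

**Example 3 (part (i) has no converse).** Attach a pendant path with $2^k$ nodes to $k$ four-cycles that share an edge. Then $\kappa\ge k$. A bond cuts either a single edge of the path or only edges of the cycles, so $\varphi\le2^k+2^{2k+2}=O(n^2)$.

## 3 Workforce Scheduling Applications

In the tour scheduling model of [7, Section 3.2], transportation constraints link the shift start times of consecutive working days. The change in start time must lie in an interval $[-\alpha,\beta]$. We now allow an arbitrary fixed finite set $D$ of changes, with $|D|\ge2$. As in the first reformulation of [7], the variables for days off are kept and are not part of the projection.

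Let $G_N(D)$ have supply nodes $1,\dots,N$ and demand nodes $1,\dots,N$, with an edge from $p$ to $q$ whenever $q-p\in D$. Let $G(D)$ be the corresponding graph on all integers.

### 3.1 Which start time rules have small projections

**Theorem 14** *Suppose that $D$ is an arithmetic progression, or is obtained from one by deleting its second or its next-to-last term. Then $\varphi(G_N(D))=O(N^4)$. For every other $D$, $\varphi(G_N(D))=2^{\Omega(N)}$. The implied constants depend on $D$.*

**Proof.** Translating or reflecting $D$ gives an isomorphic copy of $G(D)$. Multiplying $D$ by $c$ gives $c$ disjoint copies. By (2), we may therefore assume that $\min D=0$, that $\max D=m$, and that $D$ has greatest common divisor $1$.

*The polynomial case.* After a reflection, $D=\{0,\dots,m\}$, or $m\ge3$ and $D=\{0,\dots,m\}\setminus\{1\}$. By (2), it suffices to count bonds in the connected graph formed by supply nodes $1,\dots,N$ and all their neighbors.

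There are $O(N)$ bonds with a single node on one side. Any other bond is determined by its black demand nodes, because a supply node is black exactly when all its neighbors are. If $A$ is the set of black supply nodes, the black demand nodes form the set $A+D$.

Consecutive elements of $A$ differ by at most $m$. So $A+D$ is the interval $[\min A,\max A+m]$ with some *gaps*, each of the form $a+1$ with $a\in A$. Such a gap is followed by $m-1$ black demand nodes, so consecutive gaps differ by at least $m$. They differ by at most $m$ because $Y$ is connected. Hence the two ends of the interval and the first and last gaps determine the bond.

*The exponential case.* Now $|D|\ge3$. Let $e$ be the smallest positive element of $D$ and $d'$ its second largest element. After a reflection, $e\le m-d'$, and so $2e\le m$. We first find an integer $j$ with

$$0<j<m,\qquad j\notin D,\qquad j\ne m-e,\qquad\text{and}\qquad j+e\in D\ \text{ or }\ j-e\in D. \tag{5}$$

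If $e=1$, take the smallest positive integer outside $D$. It is less than $m-1$, since $D$ is not of the polynomial type. If $e\ge2$, let $d$ be the smallest element of $D$ that is not divisible by $e$. If $d<m$, take $j=d-e$. If $d=m$, take $j=d'+e$; here $j<m$ and $j\neq m-e$, because $e$ divides $d'$ and $j$ but not $m$.

Let $A=\{a_0,\dots,a_r\}$, where $a_0=0$ and each difference $a_{i+1}-a_i$ is $m$ or $m-e$. Let $X_A$ consist of the supply nodes $A$ and all their neighbors in $G(D)$. Let $Y_A$ consist of the demand nodes $A+j$ and all their neighbors. Both sets are connected, since $0,e,m\in D$.

The two sets are disjoint provided that $j+\delta\notin D$ whenever $\delta$ is a difference of two elements of $A$. There are four cases.

- For $\delta=0$, this is part of (5).
- For $\delta=m-e$, the sum exceeds $m-e\ge d'$. It is not $m$, because $j\ne e$.
- For $\delta=-(m-e)$, the sum is less than $e$. It is not $0$, by (5).
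- Every other difference has $|\delta|\ge m$, so the sum lies outside $[0,m]$.

The graph $G(D)$ is connected and invariant under translation. Hence all the sets $X_A$ and $Y_A$ lie in one connected induced subgraph whose labels occupy an interval of length $O(r)$. By Lemma 3, for each $A$ this subgraph has a bond that contains $X_A$ and avoids $Y_A$.

These $2^r$ bonds are distinct. Suppose that $A$ and $A'$ first differ after a common element $a$, with $a+m\in A$ and $a+m-e\in A'$. If $j+e\in D$, the demand node $a+m+j$ lies in both $X_{A'}$ and $Y_A$. If $j-e\in D$, the demand node $a+m-e+j$ lies in both $X_A$ and $Y_{A'}$. Taking $r$ proportional to $N$ completes the proof. ∎

For example, the rule $D=\{-2,0,1,2\}$ has a polynomial-size projection, although its sets $R(p)$ are not intervals.

### 3.2 A large projection without large bundles

Consider the rule that a start time must change by one or two periods, so that $D=\{-2,-1,1,2\}$. By Theorem 14, its projection is exponential. We next show that the cause is different from that in the third case of [7]. This example plays the role of the twisted ladder of [11].

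**Proposition 15** *For $D=\{-2,-1,1,2\}$ and every $N$, $\mu(G_N(D))\le72$. Consequently, no bound of the form $\varphi\le n^{f(\mu)}$ holds for all bipartite graphs.*

**Proof.** Consider a bundle of order $k$. Let $A$ be the set of labels of the supply nodes of $X_0$, and $B$ the set of labels of the demand nodes of $Y_0$. If either is empty, then $X_0$ or $Y_0$ is a single node, and $k\le4$. Otherwise let $\bar A$ and $\bar B$ be the intervals spanned by $A$ and $B$.

Consecutive elements of $B$ differ by at most $4$. A supply node $p$ of the bundle outside $Y_0$ is not adjacent to a demand node of $Y_0$. So if $p\in\bar B$, then $p\in B$. Symmetrically, if a demand node $q$ of the bundle outside $X_0$ has $q\in\bar A$, then $q\in A$.

It follows that no $Z_a$ has a node with label in $\bar A\cap\bar B$. Indeed, such a supply node $p$ would have $p\in B$. The demand node $p$ would then lie in $Y_0$, giving $p\in A$, so the supply node $p$ would lie in $X_0$. The case of a demand node is symmetric.

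Each $Z_a$ has a label within distance $4$ of $\bar A$ and a label within distance $4$ of $\bar B$. Adjacent nodes have labels at most $2$ apart. So $Z_a$ has a label within distance $4$ of one of the four endpoints of $\bar A$ and $\bar B$, as otherwise it would lie inside both intervals. There are at most $4\cdot9\cdot2=72$ nodes with such labels, and the sets $Z_a$ are disjoint. ∎

## 4 Conclusion

The logarithm of the number of inequalities left by projecting out flow variables is determined, up to a polynomial and a factor $\log n$, by the number of independent switches in an induced subgraph. Bundles, which account for the exponential case in [7], are the only obstruction when induced paths are short, but a simple start time rule shows that they are not the only one in general.

We have not determined the best exponent in Theorem 2. It lies between $\Omega(\kappa)$, by Example 1, and $O(\kappa^6)$, and it is linear in $\kappa$ whenever $\mu$ is bounded. Whether $\varphi(G)\le n^{O(\kappa)}$ holds for all bipartite graphs remains open.
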